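# LEARNING A COMMON INITIALIZATION FROM INACTIVE USERS: A DIMENSION-FREE THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The theory of two-time-scale (2TS) recommendation starts every inactive user at the mean of the ground truth user embeddings. We determine how many interactions per user are needed to learn this mean. We use the logistic loss of the 2TS analysis, with items in the unit ball, regularization constant $1/\kappa$, and a norm constraint that does not bind. For large $\kappa$ and populations of variance at most one, estimating the mean to unit accuracy from $U\ge12$ users takes $\kappa+\kappa^2/\log U$ interactions per user in the worst case. This is tight up to powers of $\log\kappa$, uniformly over all dimensions $d\ge2$. The lower bound holds for every estimator. The upper bound comes from a new estimator for regularized logistic regression that has bias at most $\epsilon$ from $\kappa\,\mathrm{polylog}(\kappa/\epsilon)$ samples, for every such distribution in every dimension. The earlier guarantees known to us in this generality need a maximum sample size quadratic in $\kappa$. The estimator can take very large values, and we show that this is unavoidable.

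## 1 INTRODUCTION

A recommender knows little about any one *inactive* user, but it has a great many of them. One may hope that the number of users makes up for the shortness of their histories. The paper *Learning Two-Time-Scale Representations for Large Scale Recommendations* (the 2TS paper) builds on this hope. Its analysis initializes all inactive users at the mean embedding $\boldsymbol m$, and its risk bound depends on the variance $\mathrm{Var}_{\boldsymbol m}$ of the embeddings. The theorem takes $\boldsymbol m$ as given, and the authors suggest estimating it by aggregating the data of inactive users. An estimate $\hat{\boldsymbol m}$ turns $\mathrm{Var}_{\boldsymbol m}$ into $\mathrm{Var}_{\boldsymbol m}+\|\hat{\boldsymbol m}-\boldsymbol m\|^2$, so its error should be comparable to the spread of the population.

The obstacle is *bias*. A user's embedding is a nonlinear function of her click distribution. Pooling all clicks estimates the minimizer of the average risk, which need not be the average of the minimizers. Averaging individually fitted embeddings removes their noise but keeps their bias. We measure how far any method can go through **(i) a pair of indistinguishable populations** and **(ii) a nearly unbiased estimator**. Throughout, the loss is logistic with regularization constant $1/\kappa$, items lie in the unit ball, and the norm constraint on embeddings does not bind.

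**Indistinguishable populations.** We construct two tightly clustered populations with distant means. Histories of length $\tilde\Omega(\kappa)$ have exactly the same law under both. For longer histories, of length $T$, the construction can be tuned so that telling the populations apart takes $\exp(\tilde\Omega(\kappa^2/T))$ users.

**Nearly unbiased estimator.** For a population of coins, polynomial approximation is known to give a quadratic saving over fitting each coin (Tian et al., 2017; Vinayak et al., 2019). Here a user is an arbitrary distribution in arbitrary dimension, and her embedding is defined only implicitly. We show that the full saving is still available. The main observation is that perturbing the optimality equation by *complex* Gaussian noise leaves the mean of its solution almost unchanged, whatever the dimension.

Our contributions are the following.

- We find the trade-off between users and interactions for learning $\boldsymbol m$ at unit variance and unit accuracy, up to logarithmic factors (Section 2).
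- We reduce the maximum sample size needed for nearly unbiased regularized logistic regression from quadratic to nearly linear in $\kappa$, with no dependence on the dimension (Section 3). The result is statistical, and we make no claim of computational efficiency.

## 2 THEORETICAL LIMITS: WHAT CAN INACTIVE USERS REVEAL?

### 2.1 SETTING: LEARNING THE INITIALIZATION

**Individual user.** A user is any distribution $\mu$ over pairs $(\boldsymbol x,y)$, with $\boldsymbol x\in\mathbb R^d$, $\|\boldsymbol x\|\le1$ and $y\in\{0,1\}$. The loss of the 2TS paper depends on the pair only through $w=(1-2y)\boldsymbol x$, so we regard $\mu$ as the law of $w$. For $c=1/\kappa$ with $\kappa\ge2$, the ground truth embedding is

$$\phi^*_\mu=\arg\min_{\phi\in\mathbb R^d}\mathcal R_\mu(\phi),\qquad \mathcal R_\mu(\phi)=\mathbb E_\mu\log(1+e^{w^\top\phi})+\tfrac c2\|\phi\|^2. \tag{1}$$

Since $\mathcal R_\mu(0)=\log 2$, this agrees with the 2TS definition whenever its constraint radius satisfies $B_\phi\ge\sqrt{2\kappa}$. As in that paper, clicks need not follow a logistic model.

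**Population.** A population is a distribution $p_u$ over users. Its mean is $\boldsymbol m=\mathbb E\phi_\mu^*$ and its variance is $\mathrm{Var}_{\boldsymbol m}=\mathbb E\|\phi^*_\mu-\boldsymbol m\|^2$.

**Estimation problem.** We draw $U$ independent users from $p_u$ and observe $T$ independent interactions of each. An estimator *succeeds* if $\Pr(\|\hat{\boldsymbol m}-\boldsymbol m\|\le1)\ge2/3$ for every population with $\mathrm{Var}_{\boldsymbol m}\le1$. Let $T_{\min}(U,\kappa,d)$ be the least $T$ for which some estimator succeeds.

For comparison, the 2TS threshold is $t^{**}=\lfloor\bar Q/\mathrm{Var}_{\boldsymbol m}\rfloor-1$, where $\bar Q\ge(\kappa+B_\phi)^2$. In these populations, every user with fewer than $\kappa^2$ interactions is therefore inactive.

### 2.2 RESULTS AND THEIR IMPLICATIONS

Below, $C$, $c_0$ and $\kappa_0$ are positive absolute constants, and $C$ may change between occurrences. Proofs are in Appendices A–C.

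**Theorem 2.1.** *In the setting of Section 2.1, for all $d\ge2$, $\kappa\ge\kappa_0$ and $U\ge12$,*

$$\frac1C\left(\frac{\kappa}{\log^4\kappa}+\frac{\kappa^2}{\log^8\kappa\,\log U}\right)\le T_{\min}(U,\kappa,d)\le C\left(\kappa\log^5\kappa+\frac{\kappa^2\log^{10}\kappa}{\log U}\right).$$

The two sides follow from more general statements.

**Theorem 2.2** (Estimator). *In the setting of Section 2.1, let $d\ge1$, $\epsilon\in(0,1]$, $L=\log(2\kappa/\epsilon)$ and $T\ge C\kappa L^5$. There is a statistic $\hat\phi$ of $T$ interactions such that, for every user $\mu$,*

$$\|\mathbb E_{\mu^T}\hat\phi-\phi_\mu^*\|\le\epsilon,\qquad\text{and always}\qquad\|\hat\phi\|\le\exp\!\big(CL^3+CL^{10}\kappa^2/T\big).$$

**Theorem 2.3** (Indistinguishable populations). *In the setting of Section 2.1, let $d\ge2$, $\kappa\ge\kappa_0$, $r\in(0,1]$ and $D=c_0r\kappa/\log^4\kappa$. For each $T\ge1$ there are two populations of variance at most $r$ whose means are at least $3\log\kappa$ apart, with the following property. The total variation distance between their laws for one history of length $T$ is at most $2^{1-D^2/(11T)}$, and it is zero if $T\le D/2$.*

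**Implication 1: There is a second threshold, near $\kappa$.** Sufficiently far below it, $\boldsymbol m$ cannot be determined even from infinitely many users. A polylogarithmic factor above it, the law of the histories determines $\boldsymbol m$ to any fixed inverse polynomial accuracy, with no assumption on the variance.

**Implication 2: Short histories require very large statistics.** Suppose a per-user statistic has bias at most $1/2$ and second moment at most $B^2\ge1$ for all users. Its average over $\lceil12B^2\rceil$ users succeeds, so for $d\ge2$ Theorem 2.1 gives $\log(12B^2)=\tilde\Omega(\kappa^2/T)$. Thus the exponent $\kappa^2/T$ in Theorem 2.2 is necessary. In particular, any embedding of norm polynomial in $\kappa$, such as the empirical minimizer, needs $\tilde\Omega(\kappa^2)$ interactions before its worst-case bias drops to $1/2$.

**Implication 3: Under power-law activity, the many short histories save only logarithmic factors.** The next statement uses the activity model of the 2TS paper.

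**Corollary 2.4.** *Fix $\alpha>1$, let $d\ge2$, and let $\kappa$ be sufficiently large. Suppose each history length is drawn independently of the user, with $p(T)\propto(T+1)^{-\alpha}$. Every successful estimator needs $U=\Omega_\alpha\big((\kappa^2/\log^9\kappa)^{\alpha-1}\big)$ users. With $U=O_\alpha(\kappa^{2(\alpha-1)})$ users, it suffices to average the empirical minimizers of the 24 most active ones.*

These results concern the error of the initialization. They are not lower bounds on online excess risk, and they do not contradict the 2TS theorem, in which $\boldsymbol m$ is known.

## 3 METHODOLOGY FOR REMOVING THE BIAS

The estimator simulates a variance-reduced optimization method that receives population gradients with a small amount of complex Gaussian noise. A short history cannot supply such gradients. It can, however, supply a *signed density* whose expectation is close to their law, and this is enough to control bias.

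### 3.1 COMPLEX EMBEDDINGS

We identify $\mathbb C^d$ with $\mathbb R^{2d}$ and use the real inner product. Let $S(t)=1/(1+e^{-t})$. On the strip $|\operatorname{Im}t|\le\pi/2$ we have $|S|\le1$ and $\operatorname{Re}(1/S')=\operatorname{Re}(2+2\cosh t)\ge2$. Hence $|2S'-1|\le1$, so $2S-\mathrm{id}$ is 1-Lipschitz on the strip. Equivalently, $S$ is *firmly nonexpansive* there:

$$|S(a)-S(b)|^2\le\langle S(a)-S(b),a-b\rangle.$$

A firmly nonexpansive map on a nonempty subset of a real Hilbert space has a firmly nonexpansive extension to the whole space, with range in the closed convex hull of the original range (Bauschke, 2007). From now on $S$ denotes a fixed such extension to $\mathbb C$.

For $\phi\in\mathbb C^d$, put $g_w(\phi)=S(w^\top\phi)w$. Then $\|g_w\|\le1$, and

$$\|g_w(\phi)-g_w(\phi')\|^2\le\langle g_w(\phi)-g_w(\phi'),\phi-\phi'\rangle,\qquad \|g_w(\phi)-g_w(\phi')\|\le|w^\top(\phi-\phi')|. \tag{2}$$

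Let $g=\mathbb E_\mu g_w$. The map $G=c\,\mathrm{id}+g$ is Lipschitz and $c$-strongly monotone. It is therefore a bijection of $\mathbb C^d$, with a $\kappa$-Lipschitz inverse $\psi$. On real vectors $G=\nabla\mathcal R_\mu$, so $\psi(0)=\phi_\mu^*$.

### 3.2 TWO SUBROUTINES

**Signed density.** Given a function $h(w)\in\mathbb C^d$, this subroutine uses a batch of interactions to produce a real integrable function $\hat p_h$ on $\mathbb C^d$. Under a size condition on $h$, its expectation is close to the density of $\mathcal N(\mathbb E_\mu h,\sigma^2I_{2d})$, with $\sigma$ slightly below $1/\kappa$ (Lemma A.3).

**Local solver.** The subroutine $\mathrm{Solve}(\bar\phi,y,\Delta)$ uses a batch to approximate the solution of $c\phi+g(\phi)-g(\bar\phi)+y=0$. If the anchor $\bar\phi$ has error at most $\Delta$, measured through its gradients, the output has error at most $\Delta/4$ with high probability (Lemma A.4).

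### 3.3 THE ESTIMATOR

Let $\Delta_j=2^{1-j}$ and $J=\lceil\log_2(8\kappa/\epsilon)\rceil$. Split the history into one batch for each subroutine call and one further interaction $w'$. Set $\phi_0=0$ and $y_{-1}=0$, and read $g_w(\phi_{-1})$ as zero. For $\xi_0,\dots,\xi_{J-1}\in\mathbb C^d$, define

$$h_j(w)=\frac{g_w(\phi_j)-g_w(\phi_{j-1})}{\Delta_j},\qquad y_j=y_{j-1}+\Delta_j\xi_j,\qquad \phi_{j+1}=\mathrm{Solve}(\phi_j,y_j,\Delta_j). \tag{3}$$

The estimator is

$$\hat\phi=-\kappa\operatorname{Re}\int g_{w'}(\phi_J)\prod_{j=0}^{J-1}\hat p_{h_j}(\xi_j)\;d\xi_0\cdots d\xi_{J-1}. \tag{4}$$

## 4 RELATED WORK

**Populations of parameters.** The closest results concern $U$ coins tossed $T$ times each. Tian et al. (2017) obtain Wasserstein error $\Theta(1/T)$ for the distribution of the biases when $T=O(\log U)$. Vinayak et al. (2019) obtain $\Theta(1/\sqrt{T\log U})$ over a large further range. Our trade-off has the same shape. Our lower bound adapts their moment-matching method to logistic minimizers under a variance constraint, and we use their bound on Bernstein coefficients. The main new part is the upper bound, in which a user is an unrestricted distribution rather than a scalar.

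**Bias of minimizers.** Bias limits one-shot averaging in distributed learning (Zhang et al., 2013; Shamir et al., 2014). Following Blanchet & Glynn (2015), Asi et al. (2021) obtain bias $\epsilon$ for Lipschitz strongly convex problems with a logarithmic *expected* number of samples. In our setting their *maximum* number is of order $\kappa^2/\epsilon^2$, and the maximum is what a short history limits. Theorem 2.2 lowers it to $O(\kappa\log^5(2\kappa/\epsilon))$ for the logistic loss, at a cost in variance that Implication 2 shows to be necessary.

**Quantum mean estimation.** Lemmas A.2 and A.3 turn ideas from quantum algorithms into classical signed statistics. The Fourier readout of a linear phase comes from Jordan (2005) and Cornelissen et al. (2022). The decomposition by magnitude follows Heinrich (2002) and Cornelissen et al. (2022). No quantum access to data is assumed.

**Other ingredients.** Imaginary Gaussian noise is a classical device for removing bias in measurement error models (Stefanski, 1989). The solver combines anchored gradients (Johnson & Zhang, 2013; Shamir et al., 2014), leave-one-out stability (Bousquet & Elisseeff, 2002), and majority selection in a metric space (see Hsu & Sabato, 2016). The reduction to finite support uses the polynomial argument for small-range distributions (Zhandry, 2012).

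## 5 CONCLUSION

For unconstrained regularized logistic embeddings, at unit variance and accuracy, learning the common initialization of the 2TS model takes $\kappa+\kappa^2/\log U$ interactions per user up to logarithmic factors, in every dimension $d\ge2$. Aggregation can shorten the required histories quadratically, but this needs $\exp(\tilde\Omega(\kappa))$ users. The exact logarithmic factors, the sharp dependence on a vanishing variance, and the case of a binding norm constraint remain open.

## A PROOF OF THEOREM 2.2

Let $\mu_n$ be the empirical measure of $n$ draws from $\mu$. Strong convexity gives $\|\phi^*_{\mu_n}-\phi^*_\mu\|\le\kappa\|\nabla\mathcal R_{\mu_n}(\phi_\mu^*)\|$. This gradient is an average of independent centered vectors of variance at most one, so

$$\mathbb E\|\phi^*_{\mu_n}-\phi_\mu^*\|^2\le\kappa^2/n. \tag{5}$$

Put $H=2\kappa/\epsilon\ge4$. If $T\ge H^2$, the empirical minimizer, whose norm is at most $\kappa$, proves the theorem. We therefore assume $T<H^2$.

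**Setting (A).**

- The parameters are
$$n_1=\lceil8H^4\rceil,\qquad s=n_1^2,\qquad \delta=\frac{\epsilon}{32\kappa(J+1)},\qquad \sigma^{-2}=32\kappa^2\log\frac{4sJ}\delta.$$
Thus $J$, $\log s$ and $\log(1/\delta)$ are $O(L)$, and $\kappa\le1/\sigma=O(\kappa\sqrt L)$.
- The user $\mu$ has at most $s$ support points. Section A.5 removes this restriction.
- We measure functions and embeddings by
$$[h]=\max\Big\{(\mathbb E_\mu\|h\|^2)^{1/2},\ \kappa^{-1/2}\max_{w\in\operatorname{supp}\mu}\|h(w)\|\Big\},$$
$$\rho(\phi,\phi')^2=\mathbb E_\mu\|g_w(\phi)-g_w(\phi')\|^2+c\|\phi-\phi'\|^2.$$

Here $[\cdot]$ is a seminorm and $\rho$ is a metric. Write $[\phi,\phi']$ for the seminorm of $w\mapsto g_w(\phi)-g_w(\phi')$. By Eq. 2,

$$[\phi,\phi']\le\rho(\phi,\phi'),\qquad[\phi,\phi']\le\max_{w\in\operatorname{supp}\mu}|w^\top(\phi-\phi')|. \tag{6}$$

### A.1 COMPLEX NOISE PRESERVES THE MEAN

Let $W$ be a standard Brownian motion in $\mathbb C^d=\mathbb R^{2d}$, started at zero. Put $t_{-1}=0$, $t_j=\sigma^2\sum_{i=0}^j\Delta_i^2$ and $\psi_j=\psi(W_{t_j})$.

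**Lemma A.1.** *Assume Setting (A). With probability at least $1-\delta$, we have $[\psi_j,\psi_{j-1}]\le\Delta_j/2$ for all $1\le j<J$. Moreover,*

$$\|\mathbb E[-\kappa g(\psi_{J-1})]-\phi_\mu^*\|\le2\kappa\delta.$$

*Proof.* The map $G$ is holomorphic on the open set

$$\Omega=\{\phi:|\operatorname{Im}w^\top\phi|<\pi/2\text{ for all }w\in\operatorname{supp}\mu\}.$$

Its derivative there is invertible by strong monotonicity. Hence $\psi$ is holomorphic on the open set $\psi^{-1}(\Omega)$, and its real coordinates are harmonic there.

Let $\tau$ be the first time that $|\operatorname{Im}w^\top\psi(W_t)|=1$ for some support point $w$. These imaginary parts start at zero. By Itô's formula and the Lipschitz bound on $\psi$, the process $\psi(W_{t\wedge\tau})$ is a martingale. The real and imaginary parts of each $w^\top\psi(W_{t\wedge\tau})$ accumulate quadratic variation at rate at most $\kappa^2$.

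A continuous martingale $X$ started at zero, with quadratic variation at most $V$, satisfies $\Pr(\sup|X|\ge a)\le2e^{-a^2/(2V)}$. Put $\beta=e^{-1/(32\kappa^2\sigma^2)}=\delta/(4sJ)$. Since $t_{J-1}\le16\sigma^2$, we get $\Pr(\tau\le t_{J-1})\le2s\beta$.

The interval $[t_{j-1},t_j]$ has length $\sigma^2\Delta_j^2$. Over it, each stopped real or imaginary part changes by more than $\Delta_j/4$ with probability at most $2\beta$. All these events together have probability at most $2s\beta+4s(J-1)\beta\le\delta$. Eq. 6 gives the first claim.

Finally, $N_t=-\kappa g(\psi(W_t))=\psi(W_t)-\kappa W_t$ has norm at most $\kappa$. The stopped process $N_{t\wedge\tau}$ is a martingale started at $\phi_\mu^*$. At $t=t_{J-1}$ it differs from $N_t$ with probability at most $\delta$, which gives the second claim. □

### A.2 THE SIGNED DENSITY

We use Lemma 4.4 of Vinayak et al. (2019): for $j<n$, the coefficients of the Chebyshev polynomial $\mathsf T_j(2p-1)$ in the basis $\binom nlp^l(1-p)^{n-l}$, $0\le l\le n$, have absolute value at most $(n+1)e^{j^2/n}$.

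A complex polynomial $P$ with $|P|\le1$ on $[0,1]$ has Chebyshev coefficients of modulus at most 2. If its degree is at most $K<n$, it follows that there are numbers $\beta_0,\dots,\beta_n$ with

$$P(p)=\mathbb E\,\beta_{\mathrm{Bin}(n,p)},\qquad|\beta_l|\le2(n+1)^2e^{K^2/n}. \tag{7}$$

**Lemma A.2.** *Let $A\ge2$, $\eta\in(0,1)$, $\lambda=\log(2A/\eta)$ and $n\ge C\lambda^2A$. For each measurable real function $f$, there is a complex statistic $\hat e_f$ of at most $C\lambda n$ interactions such that:*

1. *$|\hat e_f|\le\exp(C\lambda\log n+C\lambda^5A^2/n)$;*
2. *$|\mathbb E\hat e_f|\le1$ for every $\mu$;*
3. *$|\mathbb E\hat e_f-e^{i\mathbb E_\mu f}|\le\eta$ if $\mathbb E_\mu f^2\le A^2$ and $|f|\le A^2$ almost surely.*

*Proof.* Let $I=\lceil\log_2A\rceil$. For $0\le l\le I$ and each sign, put $M=2^lA$ and

$$f_{l,\pm}=|f|\,\mathbf 1[\pm f\in(M/2,M]],$$

using the interval $(0,A]$ when $l=0$. Fix one of these $2I+2$ pieces. Let $p=\mathbb E_\mu f_{l,\pm}/M\in[0,1]$ and $b=\max\{1,2^{l-1}\}$, so that $b\le A$ and $M\le2bA$.

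Under the hypothesis of (3), $f=\sum_l(f_{l,+}-f_{l,-})$ almost surely, and $p\le b^{-2}$. The latter is trivial for $l=0$. For $l\ge1$ it follows from $p\le2\mathbb E f^2/M^2\le2\cdot4^{-l}$.

Let $F$ be the polynomial of degree $b-1$ defined by

$$F(\sin^2\vartheta)=\frac{\sin^2(b\vartheta)}{b^2\sin^2\vartheta},\qquad 0<\vartheta\le\pi/2.$$

On $[0,1]$ it satisfies $0\le F\le1$ and $pF(p)\le b^{-2}$. If $p\le b^{-2}$, then $b\vartheta\le\pi/2$, so $F(p)\ge4/\pi^2>1/3$.

For $k=\lceil C\lambda\rceil$, define $Q(p)=Mp\,[1-(1-F(p))^k]$. Its degree is at most $kb$, and

$$0\le Q\le2kA/b\ \text{ on }[0,1],\qquad|Q(p)-Mp|\le2A(2/3)^k\ \text{ on }[0,b^{-2}].$$

The Taylor polynomial of $e^{\pm it}$ of order $\lceil20kA/b\rceil$ has error at most $2^{-k}$ on $[0,2kA/b]$. Substitute $Q$ into it and divide by $1+2^{-k}$. The resulting polynomial $P$ has degree at most $21k^2A$ and satisfies $|P|\le1$ on $[0,1]$. On $[0,b^{-2}]$,

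$$|P(p)-e^{\pm iMp}|\le2A(2/3)^k+2^{1-k}\le\eta/(2I+2).$$

Take $n$ interactions, and for each one toss a coin with success probability $f_{l,\pm}(w)/M$. The number of successes is $\mathrm{Bin}(n,p)$. Evaluate the coefficient in Eq. 7 at this number and average over the coins. This gives an unbiased estimator of $P(p)$ obeying the bound in Eq. 7.

Let $\hat e_f$ be the product of these estimators over all pieces, computed on disjoint batches. Eq. 7 gives (1). By independence, $\mathbb E\hat e_f$ is the product of the values $P(p)$, which gives (2) and (3). □

**Lemma A.3.** *Assume Setting (A), and let $C\kappa L^3\le n\le H^2$. For each measurable $h$ with values in $\mathbb R^{2d}$, there is a real function $\hat p_h$, computed from at most $CLn$ interactions, such that:*

1. *$\int|\hat p_h|\le B_0:=\exp(CL^2+CL^7\kappa^2/n)$;*
2. *$p_h:=\mathbb E\hat p_h$ is nonnegative and has integral at most one;*
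3. *if $[h]\le3$, then $p_h$ is within $\delta$ in $L^1$ of the density of $\mathcal N(\mathbb E_\mu h,\sigma^2I)$.*

*Proof.* Put $\eta=\delta^2/20$ and $A=\frac3{2\sigma}\sqrt{2\log(2s/\eta)}$. Then $\kappa\le A=O(\kappa L)$, and Lemma A.2 applies with $\lambda=O(L)$.

Let $\gamma$ be the density of $\mathcal N(0,I/(4\sigma^2))$ on $\mathbb R^{2d}$, and put $f_\omega=\langle\omega,h\rangle$. Compute the function $\omega\mapsto\sqrt{\gamma(\omega)}\,\hat e_{f_\omega}$ on two independent batches, obtaining $\hat a_1$ and $\hat a_2$. Each batch is reused for all $\omega$. The construction is jointly measurable, and both functions lie in $L^1\cap L^2$. With $\mathcal F$ the unitary Fourier transform, define

$$\hat p_h=\operatorname{Re}\big(\mathcal F\hat a_1\cdot\overline{\mathcal F\hat a_2}\big).$$

Cauchy–Schwarz and Plancherel give $\int|\hat p_h|\le\|\hat a_1\|_2\|\hat a_2\|_2$, which proves (1). By independence, $p_h=|\mathcal Fa|^2$ with $a=\mathbb E\hat a_1$. Since $|a|\le\sqrt\gamma$, this proves (2).

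Suppose $[h]\le3$. A Gaussian tail bound and a union bound show that, outside a set of $\gamma$-measure $\eta$, we have $|f_\omega(w)|\le A\|h(w)\|/3$ at every support point. For such $\omega$, $\mathbb E_\mu f_\omega^2\le A^2$ and $|f_\omega|\le A\sqrt\kappa\le A^2$.

Therefore $a_0(\omega)=\sqrt{\gamma(\omega)}e^{i\langle\omega,\mathbb E_\mu h\rangle}$ satisfies $\|a-a_0\|_2^2\le\eta^2+4\eta\le5\eta$. As $\sqrt\gamma\propto e^{-\sigma^2\|\omega\|^2}$, the function $|\mathcal Fa_0|^2$ is the density of $\mathcal N(\mathbb E_\mu h,\sigma^2I)$. Its $L^1$ distance from $p_h$ is at most $2\|a-a_0\|_2\le\delta$. □

### A.3 THE LOCAL SOLVER

**Lemma A.4.** *Assume Setting (A). There is a procedure $\mathrm{Solve}(\bar\phi,y,\Delta)$, using $O(\kappa L)$ interactions, with the following property. Let $\phi^\circ=\psi(g(\bar\phi)-y)$. If $[\bar\phi,\phi^\circ]\le\Delta$, the output is within $\rho$-distance $\Delta/4$ of $\phi^\circ$ with probability at least $1-\delta$.*

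*Proof.* Draw $w_1,\dots,w_b$, where $b\ge\kappa$, and write $g_i=g_{w_i}$. Let $\tilde\phi$ be the unique zero of the strongly monotone map

$$\tilde G(\phi)=c\phi+\frac1b\sum_{i=1}^b\big(g_i(\phi)-g_i(\bar\phi)\big)+y.$$

The vector $e=\tilde G(\phi^\circ)$ is centered, with $\mathbb E\|e\|^2\le\Delta^2/b$. Pair $\tilde G(\tilde\phi)-\tilde G(\phi^\circ)=-e$ with $\tilde\phi-\phi^\circ$. Eq. 2 gives

$$c\|\tilde\phi-\phi^\circ\|^2+\frac1b\sum_i\|g_i(\tilde\phi)-g_i(\phi^\circ)\|^2\le\|e\|\,\|\tilde\phi-\phi^\circ\|\le\kappa\|e\|^2.$$

Put $\eta=\Delta\sqrt{\kappa/b}$. By exchangeability, both $\sqrt c\,(\tilde\phi-\phi^\circ)$ and $g_1(\tilde\phi)-g_1(\phi^\circ)$ have root mean square at most $\eta$.

Let $\check\phi$ be the zero of $\tilde G$ after deleting the term $i=1$ and keeping the factor $1/b$. Strong monotonicity gives

$$\|\check\phi-\tilde\phi\|\le\frac\kappa b\|g_1(\tilde\phi)-g_1(\bar\phi)\|.$$

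The right side has root mean square at most $(\kappa/b)(\eta+\Delta)\le2\eta$. Since $\check\phi$ is independent of $w_1$ and $g_1$ is 1-Lipschitz,

$$\mathbb E\rho(\check\phi,\phi^\circ)^2=\mathbb E\|g_1(\check\phi)-g_1(\phi^\circ)\|^2+c\,\mathbb E\|\check\phi-\phi^\circ\|^2\le18\eta^2.$$

Call a candidate *good* if it is within $\beta=\Delta/36$ of $\phi^\circ$ in $\rho$. For $b=\lceil C\kappa\rceil$, the candidate $\check\phi$ is good with probability at least $0.9$. Among $O(L)$ independent candidates, more than half are good with probability at least $1-\delta/2$.

Use $O(\kappa L)$ fresh interactions to form the empirical version $\hat\rho$ of $\rho$. For a fixed pair of candidates at distance $\rho$, the summands $\|g_w(\phi)-g_w(\phi')\|^2$ lie in $[0,\kappa\rho^2]$ and have mean at most $\rho^2$. Bernstein's concentration inequality gives $\rho/2\le\hat\rho\le2\rho$ for all pairs, with probability at least $1-\delta/2$.

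Return the first candidate that has more than half of the candidates within $\hat\rho$-distance $4\beta$, or zero if there is none. On the two events above, every good candidate qualifies. Every qualifying candidate is within $8\beta$ of a good one, and hence within $9\beta=\Delta/4$ of $\phi^\circ$. □

### A.4 COMBINING THE SUBROUTINES

Choose $n$ of order $T/L^2$ so that all batches fit in the history. The assumption $T\ge C\kappa L^5$ makes Lemma A.3 applicable. Integrating Eq. 4 from the last variable to the first gives

$$\|\hat\phi\|\le\kappa B_0^J\le\exp(CL^3+CL^{10}\kappa^2/T).$$

This holds for all data, and it also justifies Fubini's theorem below.

Fix the solver batches and all the $\xi_j$. The functions $h_j$ are then fixed, and the factors in Eq. 4 depend on independent batches. Consequently, $\mathbb E\hat\phi$ is the expected output of the following *actual process*. Run Eq. 3, drawing $\xi_j$ from $p_{h_j}$, and output $-\kappa\operatorname{Re}g(\phi_J)$. With the mass missing from $p_{h_j}$, stop and output zero.

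The *ideal process* instead uses

$$\xi_j=\mathbb E_\mu h_j-(W_{t_j}-W_{t_{j-1}})/\Delta_j,$$

where $W$ is independent of the solver batches. Given the past, $\xi_j\sim\mathcal N(\mathbb E_\mu h_j,\sigma^2I)$. Telescoping gives $y_j=g(\phi_j)-W_{t_j}$, so the target of solver call $j$ is $\psi_j$.

Let $\mathcal E$ be the event that the increment bounds of Lemma A.1 hold and that every ideal solver call whose hypothesis holds is successful. Then $\Pr(\mathcal E^c)\le(J+1)\delta$. On $\mathcal E$, we claim that

$$[\phi_j,\psi_j]\le\Delta_j,\qquad\rho(\phi_{j+1},\psi_j)\le\Delta_j/4\qquad(0\le j<J). \tag{8}$$

The first inequality holds for $j=0$, because $\|g_w\|\le1$ and $\Delta_0=2$. At each index the first implies the second, by the definition of $\mathcal E$. For $j+1<J$, the second and Eq. 6 give

$$[\phi_{j+1},\psi_{j+1}]\le\Delta_j/4+\Delta_{j+1}/2=\Delta_{j+1}.$$

This proves Eq. 8. We also have $[h_0]\le1/2$, and on $\mathcal E$, for $j\ge1$,

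$$[h_j]\le\frac{[\phi_j,\psi_{j-1}]+[\psi_{j-1},\phi_{j-1}]}{\Delta_j}\le\frac52.$$

Couple the two processes round by round, using the same solver batches. While they agree and $[h_j]\le3$, Lemma A.3 lets them separate with probability at most $\delta$ per round. So, outside an event of probability $(2J+1)\delta$, they agree and $\mathcal E$ holds.

In that case, Eq. 8 puts the output within $\kappa\Delta_{J-1}/4=\kappa2^{-J}$ of $-\kappa\operatorname{Re}g(\psi_{J-1})$. Both vectors always have norm at most $\kappa$. Lemma A.1 now gives

$$\|\mathbb E\hat\phi-\phi_\mu^*\|\le\kappa2^{-J}+2\kappa(2J+1)\delta+2\kappa\delta\le\epsilon/4. \tag{9}$$

### A.5 ARBITRARY SUPPORT

The statistic $\hat\phi$ does not depend on $\mu$. Let $\mu$ now be any user, and put $P(\nu)=\mathbb E_{\nu^T}\hat\phi$.

Sampling $T$ times from $\mu_n$ amounts to choosing $T$ uniform indices in $\{1,\dots,n\}$. A given pattern of equalities among the indices, with $l$ classes, has probability $n(n-1)\cdots(n-l+1)/n^T$. This is a polynomial in $1/n$ of degree less than $T$, with value $\mathbf 1[l=T]$ at zero. Given the pattern, the law of the sample does not depend on $n$. Hence

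$$\mathbb EP(\mu_n)-\phi_\mu^*=Q(1/n)$$

for a vector polynomial $Q$ of degree less than $T$, with $Q(0)=P(\mu)-\phi_\mu^*$.

For $n_1\le n\le n_1^2=s$, Eqs. 5 and 9 give $\|Q(1/n)\|\le\epsilon/4+\kappa/\sqrt{n_1}\le\epsilon/2$. Every point of $[0,1/n_1]$ is within $n_1^{-2}$ of such a value $1/n$.

Let $M$ be the maximum of $\|Q\|$ on this interval. Markov's polynomial inequality, applied in each direction, gives $\|Q'\|\le2T^2n_1M$. Therefore

$$M\le\epsilon/2+2T^2M/n_1\le\epsilon/2+M/4.$$

It follows that $\|Q(0)\|\le\epsilon$, which proves Theorem 2.2. □

## B PROOF OF THEOREM 2.3

We work in $\mathbb R^2$ and pad with zeros for larger $d$. Put

$$\Lambda=\log\kappa,\qquad q=\frac1{40\Lambda},\qquad\theta_0=\frac{200\Lambda^2}\kappa.$$

For $|\theta|\le1/2$, the user $\mu^{(\theta)}$ puts mass $1-q$ on $w_0=(-1/(8\Lambda),0)$ and mass $q(1\pm\theta)/2$ on $w_\pm=(1/2,\mp1/2)$. Each of these vectors is realized by one fixed item–label pair. Write $\phi(\theta)$ for this user's embedding.

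**Proposition B.1.** *For $\kappa\ge\kappa_0$, we have $\|\phi(\theta)\|\le222\Lambda$ for all $|\theta|\le1/2$, and $\|\phi(\theta_0)-\phi(-\theta_0)\|\ge4\Lambda$.*

*Proof.* Write $\phi(\theta)=(2u,2v)$. The first-order conditions are

$$\frac{1-q}{4\Lambda}S\Big(-\frac u{4\Lambda}\Big)=\frac q2\big[(1+\theta)S(u-v)+(1-\theta)S(u+v)\big]+\frac{4u}\kappa, \tag{10}$$

$$\frac q2\big[(1+\theta)S(u-v)-(1-\theta)S(u+v)\big]=\frac{4v}\kappa. \tag{11}$$

If $u\le4\Lambda$, the left side of Eq. 10 is at least $1/(32\Lambda)$ and the right side is at most $1/(40\Lambda)+16\Lambda/\kappa$. This is impossible for large $\kappa$, so $u>4\Lambda$.

The optimal risk is at most $\log2$ and at least $(q/4)(u+|v|)$. Hence $u+|v|\le111\Lambda$, which proves the norm bound.

Let $\theta=\theta_0$ and suppose $v\le\Lambda$. Then $S(u-v)\ge1-\kappa^{-3}$. The left side of Eq. 11 is at least $q\theta_0-q\kappa^{-3}>4\Lambda/\kappa$, a contradiction. Thus $v>\Lambda$. Changing the sign of $\theta$ changes the sign of $v$, which proves the separation. □

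**Matching moments.** Put $\eta=r/(10^6\Lambda^2)$ and $D=\eta/(4\theta_0)$, which has the stated form. Let $k$ be an integer with $1\le k\le D/2$, and put $a=k/D$. Then $2\theta_0\le a\le1/2$.

For a real polynomial $P$ of degree at most $k$, Bernstein's derivative inequality gives $|P'|\le(2k/a)\max_{[-a,a]}|P|$ on $[-a/2,a/2]$. Therefore

$$|P(\theta_0)-P(-\theta_0)|\le\eta\max_{[-a,a]}|P|.$$

By the Hahn–Banach and Riesz representation theorems, there is a signed measure $\nu=\nu_+-\nu_-$ on $[-a,a]$, of total variation norm at most $\eta$, such that $\int P\,d\nu=P(\theta_0)-P(-\theta_0)$ for all these polynomials. Taking $P=1$ shows that $\nu_+$ and $\nu_-$ have the same mass $b\le\eta/2$. The probability measures

$$\pi_+=\frac{\delta_{\theta_0}+\nu_-}{1+b},\qquad\pi_-=\frac{\delta_{-\theta_0}+\nu_+}{1+b}$$

thus have the same first $k$ moments.

The two populations draw $\theta$ from $\pi_+$ and $\pi_-$, respectively. By Proposition B.1, each has variance at most $b(444\Lambda)^2\le r$. Their means lie within $444\Lambda b\le\Lambda/2$ of $\phi(\pm\theta_0)$, so they are at least $3\Lambda$ apart.

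**Comparing histories.** Put $\chi(w_\pm)=\pm1$ and $\chi(w_0)=0$. Relative to $\theta=0$, the likelihood ratio of a history $(w^{(1)},\dots,w^{(T)})$ is $\prod_{t}(1+\theta\chi(w^{(t)}))$. Under $\theta=0$, the products of $\chi$ over distinct subsets of the history are orthogonal, with second moments at most one. Expanding the likelihood ratio and applying Cauchy–Schwarz gives

$$\mathrm{TV}^2\le\frac14\sum_{j=k+1}^T\binom Tj\Big(\int\theta^j\,d(\pi_+-\pi_-)\Big)^2\le\sum_{j=k+1}^T\Big(\frac{eTa^2}j\Big)^j.$$

If $T\le D/2$, take $k=T$, and the sum is empty.

Otherwise take $k=\lfloor D^2/(11T)\rfloor\le D/2$. If $k\ge1$, then $eTa^2/j\le eTk/D^2<1/4$ for $j>k$, so $\mathrm{TV}\le2^{-k}\le2^{1-D^2/(11T)}$. If $k=0$, the claimed bound exceeds one, and the point masses at $\pm\theta_0$ suffice. □

## C PROOFS OF THEOREM 2.1 AND COROLLARY 2.4

**Lower bound in Theorem 2.1.** Apply Theorem 2.3 with $r=1$. The unit balls around the two means are disjoint. A successful estimator therefore forces the two laws of the full dataset to be at total variation distance at least $1/3$. This distance is at most $U$ times the distance for one history. Hence

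$$T>D/2\qquad\text{and}\qquad T\ge\frac{D^2}{11\log_2(6U)}.$$

**Upper bound in Theorem 2.1.** By Eq. 5, the average $\hat{\boldsymbol m}$ of the $U$ empirical minimizers satisfies

$$(\mathbb E\|\hat{\boldsymbol m}-\boldsymbol m\|^2)^{1/2}\le\kappa/\sqrt T+1/\sqrt U. \tag{12}$$

It succeeds when $U\ge12$ and $T\ge12\kappa^2$. This proves the bound when $\log U\le C_1\log^3\kappa$, for any fixed $C_1$.

For larger $U$, average the statistics of Theorem 2.2 with $\epsilon=1/2$, and let $B$ be their norm bound. The expectation of the average is within $1/2$ of $\boldsymbol m$. The average deviates from its expectation by more than $1/2$ with probability at most $4B^2/U$. If $C_1$ and the constant in the stated upper bound are large enough, then $12B^2\le U$, and the estimator succeeds. □

**Corollary 2.4.** We have $\Pr(T\ge t)=\Theta_\alpha(t^{1-\alpha})$ for $t\ge1$. Apply Theorem 2.3 with $r=1$ and length $T_0=\lfloor a_\alpha\kappa^2/\log^9\kappa\rfloor$. Choose $a_\alpha>0$ small enough that its total variation bound is at most $2\kappa^{-2\alpha}$.

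Shorter histories are marginals of those of length $T_0$. The distance for one history of random length is therefore at most

$$\Pr(T>T_0)+2\kappa^{-2\alpha}=O_\alpha\big((\kappa^2/\log^9\kappa)^{1-\alpha}\big).$$

Success requires $U$ times this quantity to be at least $1/3$, which proves the lower bound.

With $U\ge C_\alpha\kappa^{2(\alpha-1)}$, the 24 most active users all have at least $24\kappa^2$ interactions with probability at least $5/6$. Activity is independent of $\mu$, so Eq. 12 applies to these users conditionally on the history lengths. It bounds their failure probability by $1/6$, and the total failure probability is at most $1/3$. □
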